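# Dimension, Saturated Sets, and Laplace's Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set $X$ of infinite sequences over a finite alphabet is *saturated* if membership in $X$ depends only on the limit points of a sequence's vector of digit frequencies. Gu and Lutz proved that the Hausdorff and finite-state dimensions of a saturated set both equal the supremum, over its members, of the lower limit of the empirical entropy. They also proved the dual formula, with upper limits, for packing dimension and finite-state strong dimension.

We give a short, self-contained proof of this theorem from the gale definitions of the four dimensions. One betting strategy, Laplace's rule of succession, yields both the upper and the lower bounds. Restarted periodically, it is a finite-state gambler that gives the two upper bounds. Added to an arbitrary supergale, it steers a greedy choice of digits into $X$, and this gives the two lower bounds.

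## 1 Introduction

Borel [4] proved in 1909 that the digits of almost every real number are equally frequent in the limit. Sets defined by other behavior of the frequencies are therefore null, and their sizes have to be compared by fractal dimension. Early calculations of this kind were made by Besicovitch [3] and Eggleston [9]. Eggleston showed that the $m$-ary sequences whose digit frequencies converge to a probability vector $\vec\alpha$ form a set of Hausdorff dimension $\mathcal H_m(\vec\alpha)$, the base-$m$ entropy of $\vec\alpha$.

Volkmann [17], Colebrook [6], and Cajar [5] treated frequencies that need not converge. The natural invariant of a sequence $S$ is then the set $\Pi(S)$ of limit points of its frequency vectors $\vec\pi(S,n)$. A set is called saturated if membership in it depends only on this invariant. Such sets were later studied through multifractal analysis by Olsen [14], and in topological dynamics by Pfister and Sullivan [15] and by Zhou, Chen, and Cheng [18]. Attia and Barral [2] obtained Hausdorff and packing dimensions together, for branching random walks, by constructing inhomogeneous measures on the sets in question and computing the dimensions of those measures.

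The gale characterizations of Hausdorff dimension [12] and packing dimension [1] led to finite-state versions of both [8, 1]. Gu and Lutz [10, Theorem 5.7] determined all four dimensions for every saturated set $X$ of $m$-ary sequences:

$$\dim_{\rm H}(X)=\dim_{\rm FS}(X)=\sup_{S\in X}\liminf_{n\to\infty}\mathcal H_m(\vec\pi(S,n)),$$

$$\dim_{\rm P}(X)={\rm Dim}_{\rm FS}(X)=\sup_{S\in X}\limsup_{n\to\infty}\mathcal H_m(\vec\pi(S,n)).$$

Their upper bound uses a domination relation between probability vectors, a finite cover of a level set of the entropy, and the stability of finite-state dimension under finite unions. Their lower bound approximates $\Pi(S)$ by finer and finer chains of rational vectors. It selects blocks of each type by two counting estimates, concatenates them in a nested construction, and then checks the limit points of the result. The packing statements are left to analogous arguments.

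In this paper we prove the same theorem with two short constructions. For the upper bounds, a single gambler plays Laplace's rule and restarts it every $k$ digits. For the lower bounds, we take $S\in X$ and an $s$-supergale $d$, and put

$$\nu(w)=L(w)+m^{-s|w|}d(w),$$

where $L$ is Laplace's measure. We then build a sequence by the following rule.

> At step $n$, where $k!\le n<(k+1)!$, extend the current string $w$ by a digit $a$ with $\nu(wa)\le \pi_a(S,k)\,\nu(w)$.

This rule gives one upper bound on $\nu$ along the sequence. Applied to the first summand, the bound puts the sequence in $X$. Applied to the second, it limits the capital of $d$. The bound holds at every length, so it serves for Hausdorff and packing dimension at once. We need no covers, no approximation of $\Pi(S)$, and no stability theorem. In contrast to proofs that place a measure on $X$, we also need no almost-sure limit theorem and no mass distribution principle.

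Several of the ingredients are known. The estimate for Laplace's rule (Lemma 4.2) is standard in universal coding [7], and so is restarting a universal method on blocks to make it finite-state [19]. The use of Laplace's rule to force a law of large numbers goes back to Ville [16]. Kumon, Takemura, and Takeuchi [11] analyze it through the Kullback–Leibler divergence for a coin of fixed bias. Diagonalizing against the sum of an opponent's strategy and a strategy that forces a desired event is a familiar device; see Miyabe and Takemura [13, Proposition 4.10]. Slowly changing target frequencies occur in the earlier work on saturated sets, including [10, 15, 2].

Our contribution is to take the frequency vectors of $S$ itself as the targets. They satisfy a pointwise product inequality (Lemma 4.3), which lets the argument for a fixed coin handle an arbitrary saturated set.

Sections 2 and 3 fix notation and define the dimensions. Section 4 states three elementary estimates, and Section 5 states the two constructions and the theorem. Complete proofs are in the appendices and rely on no cited result.

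## 2 Preliminaries

Fix an integer $m\ge2$ and let $\Sigma_m=\{0,\dots,m-1\}$. We write $\Sigma_m^*$ for the set of finite strings, $\lambda$ for the empty string, and $\mathbf C_m$ for the set of infinite sequences over $\Sigma_m$. The prefix of $S$ of length $n$ is $S[0..n-1]$.

The simplex of probability vectors on $\Sigma_m$ is $\Delta(\Sigma_m)$. We extend each $\vec\alpha\in\Delta(\Sigma_m)$ to strings by $\vec\alpha(a_1\cdots a_n)=\vec\alpha(a_1)\cdots\vec\alpha(a_n)$.

Let $\#_a(w)$ count the occurrences of the digit $a$ in $w$. For $w\ne\lambda$, the frequency vector $\vec\pi(w)\in\Delta(\Sigma_m)$ has coordinates $\#_a(w)/|w|$. For $n\ge1$ we put $\vec\pi(S,n)=\vec\pi(S[0..n-1])$ and call its coordinates $\pi_a(S,n)$.

Entropy and Kullback–Leibler divergence are

$$\mathcal H_m(\vec\beta)=\sum_a\vec\beta(a)\log_m\frac1{\vec\beta(a)},\qquad \mathcal D_m(\vec\beta\,\|\,\vec\alpha)=\sum_a\vec\beta(a)\log_m\frac{\vec\beta(a)}{\vec\alpha(a)}.$$

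Both sums run over the digits with $\vec\beta(a)>0$, and the divergence is infinite if $\vec\alpha$ vanishes at such a digit. We use the conventions $m^{-\infty}=0$ and $\sup\varnothing=0$.

## 3 Gales and the Four Dimensions

As in [10], the gale characterizations of Hausdorff and packing dimension serve as the definitions.

**Definition.** ([12, 1]). For $s\ge0$, a function $d:\Sigma_m^*\to[0,\infty)$ is an *$s$-supergale* if

$$\sum_{a\in\Sigma_m}d(wa)\le m^sd(w)\quad\text{for every }w\in\Sigma_m^*.$$

It *succeeds* on $S\in\mathbf C_m$ if $\limsup_n d(S[0..n-1])=\infty$. It *succeeds strongly* on $S$ if $\liminf_n d(S[0..n-1])=\infty$.

**Definition.** ([12, 1]). The *Hausdorff dimension* $\dim_{\rm H}(X)$ of $X\subseteq\mathbf C_m$ is the infimum of the $s\ge0$ for which some $s$-supergale succeeds on every member of $X$. Requiring strong success gives the *packing dimension* $\dim_{\rm P}(X)$.

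**Definition.** ([8]). A *finite-state gambler* $G$ consists of a finite set $Q$ of states, an initial state, a transition function $Q\times\Sigma_m\to Q$, and a bet $\vec\beta_q\in\Delta(\Sigma_m)$ for each $q\in Q$. Its *$s$-gale* is given by

$$d_G^{(s)}(\lambda)=1,\qquad d_G^{(s)}(wa)=m^s\,\vec\beta_{q(w)}(a)\,d_G^{(s)}(w),$$

where $q(w)$ is the state reached after reading $w$.

**Definition.** ([8, 1]). The *finite-state dimension* $\dim_{\rm FS}(X)$ and the *finite-state strong dimension* ${\rm Dim}_{\rm FS}(X)$ are defined like $\dim_{\rm H}(X)$ and $\dim_{\rm P}(X)$, respectively, using only the $s$-gales of finite-state gamblers.

Each $d_G^{(s)}$ is an $s$-supergale, so

$$\dim_{\rm H}(X)\le\dim_{\rm FS}(X),\qquad \dim_{\rm P}(X)\le{\rm Dim}_{\rm FS}(X).\tag{3.1}$$

Bets must be rational in [8, 1] and may be real in [10]. Our gambler has rational bets, so the proof applies under either convention.

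## 4 Betting on Relative Frequencies

We begin with two standard properties of the divergence. The second is a weak form of Pinsker's inequality.

**Observation 4.1.** *Let $\vec\alpha,\vec\beta\in\Delta(\Sigma_m)$, and let $w$ be a string of length $n\ge1$.*

1. $\vec\alpha(w)=m^{-n[\mathcal H_m(\vec\pi(w))+\mathcal D_m(\vec\pi(w)\|\vec\alpha)]}$. *In particular, $\vec\alpha(w)=m^{-n\mathcal H_m(\vec\pi(w))}$ when $\vec\alpha=\vec\pi(w)$.*
2. $\mathcal D_m(\vec\beta\,\|\,\vec\alpha)\ge\|\vec\beta-\vec\alpha\|_2^2/(4\ln m)$.

**Definition.** *Laplace's measure* $L:\Sigma_m^*\to(0,1]$ is given by

$$L(\lambda)=1,\qquad L(wa)=L(w)\,\frac{\#_a(w)+1}{|w|+m}.$$

Note that $\sum_aL(wa)=L(w)$. Up to a polynomial factor, $L$ does as well as every constant bet.

**Lemma 4.2.** *For all $w\in\Sigma_m^*$ and $\vec\alpha\in\Delta(\Sigma_m)$,*

$$L(w)\ge(|w|+1)^{-m}\,\vec\alpha(w).$$

Next we replay the frequency vectors of a given sequence at a much slower pace.

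**Definition.** The *slowed frequencies* of $S\in\mathbf C_m$ are the vectors $\vec\alpha_1,\vec\alpha_2,\dots$ given by

$$\vec\alpha_n=\vec\pi(S,k)\quad\text{for } k\ge1\text{ and } k!\le n<(k+1)!.$$

On every string, betting these vectors in turn beats the constant bet $\vec\alpha_n$ by at most a subexponential factor.

**Lemma 4.3.** *Let $(\vec\alpha_n)$ be the slowed frequencies of $S\in\mathbf C_m$. There are numbers $c_n=m^{o(n)}$ such that, for all $n\ge1$ and all digits $a_1,\dots,a_n$,*

$$\prod_{i=1}^n\vec\alpha_i(a_i)\le c_n\,\vec\alpha_n(a_1\cdots a_n).$$

## 5 Saturated Sets and the Maximum Entropy Principle

For $S\in\mathbf C_m$, let $\Pi(S)$ be the set of limits of convergent subsequences of $(\vec\pi(S,n))_{n\ge1}$.

**Definition.** A set $X\subseteq\mathbf C_m$ is *saturated* if $S\in X$ and $\Pi(R)=\Pi(S)$ together imply $R\in X$.

Write

$$\underline h(S)=\liminf_{n\to\infty}\mathcal H_m(\vec\pi(S,n)),\qquad \overline h(S)=\limsup_{n\to\infty}\mathcal H_m(\vec\pi(S,n)).$$

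Since $\mathcal H_m$ is continuous and $\Delta(\Sigma_m)$ is compact, these numbers are the minimum and the maximum of $\mathcal H_m$ on $\Pi(S)$. In particular, they depend only on $\Pi(S)$.

The first construction is a finite-state gambler whose capital grows at least at nearly the rate $s-\mathcal H_m(\vec\pi(w))$, on all strings $w$ at once.

**Theorem 5.1.** *For each $\epsilon>0$ there are a finite-state gambler $G$ with rational bets and a constant $c>0$ such that, for all $s\ge0$ and all $w\ne\lambda$,*

$$d_G^{(s)}(w)\ge c\,m^{|w|\,[s-\mathcal H_m(\vec\pi(w))-\epsilon]}.$$

The second shows that no supergale can beat this rate throughout a nonempty saturated set.

**Theorem 5.2.** *For each $S\in\mathbf C_m$, each $s\ge0$, and each $s$-supergale $d$, there is $R\in\mathbf C_m$ such that $\Pi(R)=\Pi(S)$ and*

$$d(R[0..n-1])\le m^{n\,[s-\mathcal H_m(\vec\pi(R,n))]+o(n)}.$$

Taking lower and upper limits in these two inequalities gives the theorem of Gu and Lutz.

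**Theorem 5.3.** (Theorem 5.7 of [10]). *For a saturated set $X\subseteq\mathbf C_m$, put*

$$H=\sup_{S\in X}\underline h(S),\qquad P=\sup_{S\in X}\overline h(S).$$

*Then $\dim_{\rm H}(X)=\dim_{\rm FS}(X)=H$ and $\dim_{\rm P}(X)={\rm Dim}_{\rm FS}(X)=P$.*

**Corollary 5.4.** (Corollary 5.8 of [10]). *With the same definitions of $H$ and $P$, every $X\subseteq\mathbf C_m$ satisfies $\dim_{\rm FS}(X)\le H$ and ${\rm Dim}_{\rm FS}(X)\le P$.*

*Proof.* The proof of the upper bounds in Theorem 5.3 does not use saturation. □

## 6 Conclusion

Both directions of the maximum entropy principle come from the fact that Laplace's rule competes with every constant bet. The upper bounds hold for uncountably many frequency behaviors at once because one gambler serves them all. The lower bounds hold because a sequence on which Laplace's rule gains nothing against the slowed frequencies of $S$ must have the same limiting frequency vectors as $S$. The Hausdorff and packing cases differ only in the last step, where one takes a lower or an upper limit.

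## A Appendix for Section 4

**Proof of Observation 4.1.** Part 1 is the identity $\vec\alpha(w)=\prod_a\vec\alpha(a)^{\#_a(w)}$ written with logarithms.

For part 2 we may assume that the divergence is finite. Apply $-\ln x\ge1-x$ to $x=\sqrt{\vec\alpha(a)/\vec\beta(a)}$ for each $a$ with $\vec\beta(a)>0$. This gives

$$(\ln m)\,\mathcal D_m(\vec\beta\,\|\,\vec\alpha)\ge2-2\sum_a\sqrt{\vec\alpha(a)\vec\beta(a)}=\sum_a\Big(\sqrt{\vec\beta(a)}-\sqrt{\vec\alpha(a)}\Big)^2\ge\tfrac14\|\vec\beta-\vec\alpha\|_2^2.\qquad\square$$

**Proof of Lemma 4.2.** Let $n=|w|$, and let $M=n!/\prod_a\#_a(w)!$ be the number of distinct rearrangements of $w$. Each of them has $\vec\alpha$-probability $\vec\alpha(w)$, so $1/M\ge\vec\alpha(w)$. Multiplying out the recursion for $L$ gives

$$L(w)=\frac{(m-1)!\,\prod_a\#_a(w)!}{(n+m-1)!}=\frac1M\prod_{j=1}^{m-1}\frac{j}{n+j}\ge(n+1)^{-m}\,\vec\alpha(w).\qquad\square$$

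**Proof of Lemma 4.3.** Put $c_1=1$. Now let $k!\le n<(k+1)!$ with $k\ge2$. Digit counts never decrease along $S$, so

$$\pi_a(S,j)\le\frac kj\,\pi_a(S,k)\qquad(1\le j\le k,\ a\in\Sigma_m).$$

Hence $\vec\alpha_i(a)\le\frac k{k-1}\vec\alpha_n(a)$ when $(k-1)!\le i\le n$. There are fewer than $(k-1)!\le n/k$ remaining indices $i$, and for them $\vec\alpha_i(a)\le k\,\vec\alpha_n(a)$. The inequality therefore holds with

$$c_n=\Big(\frac k{k-1}\,k^{1/k}\Big)^n.$$

As $n\to\infty$ we have $k\to\infty$, so $c_n^{1/n}\to1$. □

## B Appendix for Section 5

**Proof of Theorem 5.1.** Choose an integer $k\ge1$ with $(k+1)^{m/k}\le m^\epsilon$. The states of $G$ are the strings of length less than $k$, and the initial state is $\lambda$. In state $u$, the gambler bets $L(ua)/L(u)$ on the digit $a$. After reading $a$ it moves to $ua$ if $|ua|<k$, and to $\lambda$ otherwise.

Let $|w|=n\ge1$. Cut $w$ into blocks $u_1,\dots,u_r$ of length $k$, the last possibly shorter, so that $r\le n/k+1$. Apply Lemma 4.2 to every block with the same vector $\vec\alpha=\vec\pi(w)$, and then use Observation 4.1(1):

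$$d_G^{(s)}(w)=m^{sn}\prod_{j=1}^rL(u_j)\ge m^{sn}(k+1)^{-mr}\,\vec\alpha(w)\ge(k+1)^{-m}\,m^{n[s-\mathcal H_m(\vec\pi(w))-\epsilon]}.\qquad\square$$

**Proof of Theorem 5.2.** Let $(\vec\alpha_n)$ be the slowed frequencies of $S$, and put

$$\nu(w)=L(w)+m^{-s|w|}d(w).$$

For all $w$ and $n$ we have $\sum_a\nu(wa)\le\nu(w)=\sum_a\vec\alpha_n(a)\nu(w)$. Starting from $w_0=\lambda$, we can therefore choose digits $a_n$ so that the strings $w_n=w_{n-1}a_n$ satisfy

$$\nu(w_n)\le\vec\alpha_n(a_n)\,\nu(w_{n-1}).$$

Let $R=a_1a_2\cdots$, and abbreviate $H_n=\mathcal H_m(\vec\pi(R,n))$ and $D_n=\mathcal D_m(\vec\pi(R,n)\,\|\,\vec\alpha_n)$. Lemma 4.3 and Observation 4.1(1) give

$$\nu(w_n)\le\nu(\lambda)\prod_{i=1}^n\vec\alpha_i(a_i)\le\nu(\lambda)\,c_n\,m^{-n(H_n+D_n)}.\tag{B.1}$$

We apply this bound to each summand of $\nu$.

First, Lemma 4.2 with $\vec\alpha=\vec\pi(w_n)$ gives $\nu(w_n)\ge L(w_n)\ge(n+1)^{-m}m^{-nH_n}$. Comparison with (B.1) shows that $D_n$ is finite and that

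$$nD_n\le\log_m\big(\nu(\lambda)\,c_n\,(n+1)^m\big)=o(n).$$

By Observation 4.1(2), $\vec\pi(R,n)-\vec\alpha_n\to0$. The sequence $(\vec\alpha_n)$ lists $\vec\pi(S,1),\vec\pi(S,2),\dots$ in order, each a finite positive number of times, so its set of limit points is $\Pi(S)$. Thus $\Pi(R)=\Pi(S)$.

Second, since $D_n\ge0$, (B.1) gives

$$d(w_n)\le m^{sn}\nu(w_n)\le\nu(\lambda)\,c_n\,m^{n(s-H_n)}=m^{n(s-H_n)+o(n)}.\qquad\square$$

**Proof of Theorem 5.3.** *Upper bounds.* Fix $\epsilon>0$, and take $G$ and $c$ from Theorem 5.1. Every $S\in X$ has $\mathcal H_m(\vec\pi(S,n))\le H+\epsilon$ for infinitely many $n$, and for those $n$,

$$d_G^{(H+3\epsilon)}(S[0..n-1])\ge c\,m^{\epsilon n}.$$

With $P$ in place of $H$, the same two inequalities hold for all sufficiently large $n$. Letting $\epsilon\to0$ gives $\dim_{\rm FS}(X)\le H$ and ${\rm Dim}_{\rm FS}(X)\le P$.

*Lower bounds.* Let $S\in X$, let $d$ be any $s$-supergale, and take $R$ from Theorem 5.2. Since $\Pi(R)=\Pi(S)$, we have $\underline h(R)=\underline h(S)$ and $\overline h(R)=\overline h(S)$, and $R\in X$ by saturation.

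- If $s<\underline h(S)$, then $d(R[0..n-1])\to0$, so $d$ does not succeed on $R$.
- If $s<\overline h(S)$, then $d(R[0..n-1])\to0$ along a subsequence, so $d$ does not succeed strongly on $R$.

Hence $\dim_{\rm H}(X)\ge\underline h(S)$ and $\dim_{\rm P}(X)\ge\overline h(S)$. Taking suprema over $S\in X$ and using (3.1), we obtain

$$H\le\dim_{\rm H}(X)\le\dim_{\rm FS}(X)\le H,\qquad P\le\dim_{\rm P}(X)\le{\rm Dim}_{\rm FS}(X)\le P.\qquad\square$$
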